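\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\fX}{\mathbf{X}}
\newcommand{\fA}{\mathbf{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\proj}{proj}

\title{Equilibria of Constrained Cost-Coupled Stochastic Games:\\
a Short Proof from Nash's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N$ players, each of whom privately observes and controls a finite
Markov chain. The chains are independent. Each player minimizes a time-average
cost subject to bounds on other time-average costs, and all these costs may
involve every chain. Altman, Avrachenkov, Bonneau, Debbah, El-Azouzi and
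Menasche showed that a stationary constrained Nash equilibrium exists under an
ergodicity assumption and a strong Slater condition. We give a short proof of
their theorem. We attach an inspector to each player, and read the equilibrium
off any mixed equilibrium of the resulting finite, unconstrained game. Neither
the theory of constrained Markov decision processes nor the sensitivity
analysis of linear programs is needed. Ergodicity is understood to include
aperiodicity; an example shows that the statement is false otherwise.
\end{abstract}

\section{Introduction}

In a constrained game, the choices of the opponents determine both what a
player pays and which strategies she may use. The second effect is the main
obstacle to proving that equilibria exist. A fixed point argument based on
optimal responses must control the solutions of an optimization problem whose
feasible set moves with the opponents' strategies.

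This paper concerns the cost-coupled stochastic games of Altman et al.\
\cite{source}, in which
\begin{enumerate}
\item every player drives a finite Markov chain of her own and observes
nothing of the other chains;
\item her objective and her constraints are expected time averages of
functions of all the states and actions.
\end{enumerate}
The main theorem of \cite{source} gives a stationary equilibrium when the
chains are ergodic and a strong Slater condition holds. Its proof describes
optimal responses by a linear program, using results of \cite{SENS} on
constrained Markov decision processes. It then obtains upper semi-continuity of
the solution sets from the sensitivity theory of \cite{SENS,DFS}, and applies
Kakutani's theorem.

In our proof no feasible set moves. Each player is given an \emph{inspector},
who decides whether she pays her objective or the excess in one of her
constraints. This defines a finite game, and its equilibrium conditions yield
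one inequality, (\ref{key}) below, from which feasibility and optimality both
follow. The two results that we quote are Nash's theorem for finite games and
the convergence theorem for finite Markov chains. The first is itself the
one-state, unconstrained case of the theorem to be proved. As in
\cite{source}, transient states and history-dependent deviations are allowed.
We take an ergodic class to be aperiodic. This is not spelled out in
\cite{source}, but the theorem fails without it (Remark~\ref{periodic}).

\medskip\noindent
{\bf Related work.}
Constrained equilibria for a jointly controlled chain were obtained in
\cite{AS00}. For independent chains, Singh and Hemachandra \cite{SH}
characterize the stationary equilibria by a mathematical program, taking their
existence from \cite{source}, and Zhang \cite{Zhang} carries the linear
programming approach over to denumerable state spaces. For games without
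constraints, played in stationary policies, Etesami \cite{Etesami} gives a
short existence proof through a static game on occupation measures. With
constraints, that static game could be treated by Debreu's theorem
\cite{Debreu}, after proving that the feasible sets vary continuously, or by
exact penalization (see \cite{BP}), after proving that a large enough penalty
enforces the constraints. Neither step occurs below.

Our ingredients have precedents. The occupation measure argument in
Proposition~\ref{occ} is classical for one controller \cite{book,Derman}.
Fictitious players who set prices go back to Arrow and Debreu \cite{AD}. The
payoffs of a player and her inspector are the two ``proxy-Lagrangians'' of
Cotter, Jiang and Sridharan \cite[Definition~2]{CJS}, with the proxies equal to
the true constraints; these were introduced to solve a single constrained
optimization problem by regret minimization. The inspector's mixed strategy is
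a vector of Fritz John multipliers \cite{John}, and Slater's condition has its
usual role of making the weight of the objective positive. Our contribution is
to combine these devices into a direct proof of the theorem of \cite{source}.

\section{The model and main result}

The model is that of \cite{source}. We write $M_1(G)$ for the set of
probability vectors on a finite set $G$. Player $i\in\{1,\dots,N\}$ is
described by the following data.
\begin{itemize}
\item A finite state space $\fX_i$ and finite nonempty action sets $\fA_i(x)$,
$x\in\fX_i$. Put $\cK_i=\{(x,a):x\in\fX_i,\ a\in\fA_i(x)\}$ and
$\cK=\prod_l\cK_l$.
\item The probabilities $\cP^i_{xay}$ of passing from $x$ to $y$ under action
$a$.
\item Costs $c_i^j:\cK\to\mathbb{R}$ for $0\le j\le B_i$, and bounds $V_i^j$
for $1\le j\le B_i$. The index $0$ marks the objective.
\item An initial distribution $\beta_i\in M_1(\fX_i)$, which is fixed
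throughout and omitted from the notation.
\end{itemize}

\noindent
{\bf Histories, information and policies.}
A policy $u_i$ of player $i$ assigns an element of $M_1(\fA_i(x_i^t))$ to each
of her own histories $(x_i^1,a_i^1,\dots,a_i^{t-1},x_i^t)$, $t\ge1$. In
particular she does not observe the costs. Let $U_i$ be the set of her
policies. A multi-policy is a vector $u=(u_1,\dots,u_N)$, and $[u_{-i}|v_i]$
denotes $u$ with its $i$th entry replaced by $v_i$; we use this notation for
other vectors too. Initial states, actions and transitions are drawn
independently for the different players. Hence the $N$ state-action processes
$(X_i^t,A_i^t)_{t\ge1}$ are independent, and the law of the $i$th one depends
on $u$ only through $u_i$.

\medskip\noindent
{\bf Stationary policies.}
A policy is stationary if it selects action $a$ with a probability $u_i(a|x)$
that depends on the history only through the current state $x$. A multi-policy
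is stationary if all its entries are.

\medskip\noindent
{\bf Costs and constraints.}
The average costs of a multi-policy $u$ are
\[
C^{i,j}(u)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T E^u\,c_i^j(X^t,A^t).
\]
We say that $u$ is $i$-feasible if $C^{i,j}(u)\le V_i^j$ for $1\le j\le B_i$.

\begin{definition}
A constrained Nash equilibrium is a multi-policy $u$ such that, for every $i$,
$u$ is $i$-feasible and $C^{i,0}(u)\le C^{i,0}([u_{-i}|v_i])$ whenever
$v_i\in U_i$ and $[u_{-i}|v_i]$ is $i$-feasible.
\end{definition}

\noindent
{\bf Assumptions.}
\begin{itemize}
\item \underline{($\Pi_1$) Ergodicity:} Under every stationary policy of a
player, her chain has exactly one recurrent class, and this class is ergodic,
that is, aperiodic. There may be transient states.
\item \underline{($\Pi_2$) Strong Slater condition:} There are $\eta>0$ and
policies $v_i\in U_i$ such that $C^{i,j}([u_{-i}|v_i])\le V_i^j-\eta$ for all
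$i$, all $u_{-i}$ and all $1\le j\le B_i$.
\end{itemize}

\begin{thm}[Altman et al.\ \cite{source}]\label{main}
Under $\Pi_1$ and $\Pi_2$, the game has a stationary constrained Nash
equilibrium.
\end{thm}

\begin{remark}\label{periodic}
The theorem is false if the chains are only required to be irreducible. Take
two players, each with states $\{0,1\}$. Player~2 starts at $0$ and has a single
action, which flips her state. Player~1 starts at $1$ and may either flip her
state or redraw it uniformly. Let
\[
c_1^0=\mathbf 1\{x_1\ne x_2\}+\mathbf 1\{a_1=\text{redraw}\}.
\]
Let all other costs be $0$ and all bounds be $1$, so that $\Pi_2$ holds. Both
chains are irreducible under every stationary policy. Suppose that player~1
redraws with probability $r_x$ in state $x$. If $r_0=r_1=0$, the two states
always differ and she pays $1$. Otherwise her chain is aperiodic, its law tends
to a positive vector $\pi$, and she pays
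$\frac12+\pi(0)r_0+\pi(1)r_1>\frac12$. This cost tends to $\frac12$ as
$r_0=r_1\downarrow0$. Thus no stationary multi-policy is an equilibrium, even
against stationary deviations.
\end{remark}

\section{Proof of main result}

Subtracting $V_i^j$ from $c_i^j$ for $j\ge1$, we may assume that all the bounds
$V_i^j$ are zero. For $z=(z_1,\dots,z_N)\in\prod_l M_1(\cK_l)$ put
\[
F_i^j(z)=\sum_{k\in\cK}c_i^j(k)\,z_1(k_1)\cdots z_N(k_N).
\]
This function is linear in each $z_l$. By independence, it is the expectation
of $c_i^j(X^t,A^t)$ when each $(X_l^t,A_l^t)$ has law $z_l$.

Let $Q_i$ be the polytope of all $w\in M_1(\cK_i)$ that satisfy
\begin{equation}\label{balance}
\sum_{a\in\fA_i(y)}w(y,a)=\sum_{(x,a)\in\cK_i}w(x,a)\,\cP^i_{xay},
\qquad y\in\fX_i .
\end{equation}
It is nonempty, because it contains $w(x,a)=\pi(x)u_i(a|x)$ whenever $\pi$ is
an invariant distribution for a stationary policy $u_i$.

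\begin{proposition}\label{occ}
Assume $\Pi_1$ and let $z\in\prod_l Q_l$. There is a stationary multi-policy
$u$ such that, for every player $i$:
\begin{enumerate}
\item[(i)] $C^{i,j}(u)=F_i^j(z)$ for $0\le j\le B_i$;
\item[(ii)] for each $v_i\in U_i$ there is $w\in Q_i$ with
$F_i^j([z_{-i}|w])\le C^{i,j}([u_{-i}|v_i])$ for $0\le j\le B_i$.
\end{enumerate}
\end{proposition}

\begin{proof}
Factor $z_l(x,a)=\pi_l(x)u_l(a|x)$, where $\pi_l(x)=\sum_a z_l(x,a)$ and the
distribution $u_l(\cdot|x)$ is arbitrary if $\pi_l(x)=0$. By (\ref{balance}),
$\pi_l$ is invariant under the stationary policy $u_l$. A finite chain whose
only recurrent class is aperiodic converges in law, from any start, to its
unique invariant distribution. So the law $p_l^t$ of $(X_l^t,A_l^t)$ under
$u_l$ tends to $z_l$, and (i) follows.

For (ii), let $q^t$ be the law of $(X_i^t,A_i^t)$ under $v_i$, and let $w$ be a
limit point of the averages $w^T=\frac1T\sum_{t=1}^Tq^t$. Since
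$\sum_a q^{t+1}(y,a)=\sum_{x,a}q^t(x,a)\cP^i_{xay}$, the two sides of
(\ref{balance}) differ by at most $1/T$ at $w^T$. Hence $w\in Q_i$. As
$p_l^t\to z_l$ and $F_i^j$ is multilinear,
\[
\frac1T\sum_{t=1}^T F_i^j([p^t_{-i}|q^t])=F_i^j([z_{-i}|w^T])+o(1).
\]
The upper limit of the left side is $C^{i,j}([u_{-i}|v_i])$, and
$F_i^j([z_{-i}|w])$ is a limit point of the right side.
\end{proof}

Now define a one-shot game among the $N$ players and $N$ inspectors, who all
move simultaneously. Player $i$ picks a vertex $e_i$ of $Q_i$, and inspector
$i$ picks an index $j_i\in\{0,\dots,B_i\}$. With $e=(e_1,\dots,e_N)$,
\[
\text{player $i$ pays }F_i^{j_i}(e),\qquad
\text{inspector $i$ earns }
\begin{cases}F_i^{j_i}(e)&\text{if }j_i\ge1,\\ 0&\text{if }j_i=0.\end{cases}
\]

\begin{proof}[Proof of Theorem \ref{main}]
Every game with finitely many participants and pure strategies has an
equilibrium in mixed strategies \cite{Nash}. Take one for the game above. Let
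$z_i\in Q_i$ be the mean of $e_i$, and let $\mu_i^j$ be the probability that
$j_i=j$. The choices are independent, the $F_i^j$ are multilinear, and every
point of $Q_i$ is a mixture of vertices. The equilibrium conditions therefore
read:
\begin{enumerate}
\item[(a)] $z_i$ minimizes $\sum_{j=0}^{B_i}\mu_i^jF_i^j([z_{-i}|w])$ over
$w\in Q_i$;
\item[(b)] $\mu_i$ puts weight only on the largest entries of
$h_i:=\bigl(0,F_i^1(z),\dots,F_i^{B_i}(z)\bigr)$.
\end{enumerate}
Let $u$ be the stationary multi-policy that Proposition~\ref{occ} associates
with $z$, and fix $i$. By (b), $\sum_{j\ge1}\mu_i^jF_i^j(z)\ge0$. Hence, for
every $v_i\in U_i$,
\begin{equation}\label{key}
\mu_i^0\,C^{i,0}(u)\;\le\;\sum_{j=0}^{B_i}\mu_i^jF_i^j(z)
\;\le\;\sum_{j=0}^{B_i}\mu_i^j\,C^{i,j}([u_{-i}|v_i]),
\end{equation}
where the first step uses (i), and the second uses (a) and (ii).

If $\mu_i^0$ were zero, the left side of (\ref{key}) would vanish, while the
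policy $v_i$ of $\Pi_2$ would make the right side negative. So $\mu_i^0>0$. By
(b), $0$ is then a largest entry of $h_i$, which by (i) says that $u$ is
$i$-feasible. Finally, if $[u_{-i}|v_i]$ is $i$-feasible, the terms with
$j\ge1$ on the right side of (\ref{key}) are nonpositive. Dropping them and
dividing by $\mu_i^0$ gives $C^{i,0}(u)\le C^{i,0}([u_{-i}|v_i])$.
\end{proof}

\begin{remark}
(i) Assumption $\Pi_2$ served only to exclude $\mu_i^0=0$. It can therefore be
replaced by the weaker condition that, for each $i$ and each stationary
$u_{-i}$, some $v_i\in U_i$ satisfies all the constraints of player $i$
strictly.

(ii) Brouwer's theorem can take the place of Nash's, by the standard projection
argument (used for Markov games in \cite{BPV}). Let $g_i$ be the coefficient
vector of the linear form in (a), let $\Delta_i=M_1(\{0,\dots,B_i\})$, and let
$\proj$ denote Euclidean projection. The map
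\[
(z_i,\mu_i)_{i\le N}\longmapsto
\bigl(\proj_{Q_i}(z_i-g_i),\ \proj_{\Delta_i}(\mu_i+h_i)\bigr)_{i\le N}
\]
sends the compact convex set $\prod_i(Q_i\times\Delta_i)$ continuously into
itself, so it has a fixed point. For a compact convex set $S$, one has
$s=\proj_S(s-g)$ exactly when $s$ minimizes $\langle g,\cdot\rangle$ over $S$.
Any fixed point thus satisfies (a) and (b).
\end{remark}

\begin{thebibliography}{99}

\bibitem{book}
E. Altman, \emph{Constrained Markov Decision Processes}, Chapman and Hall/CRC,
1999.

\bibitem{source}
E. Altman, K. Avrachenkov, N. Bonneau, M. Debbah, R. El-Azouzi and
D. S. Menasche, ``Constrained cost-coupled stochastic games with independent
state processes'', \emph{Operations Research Letters} {\bf 36}, pp.~160--164,
2008. arXiv:cs/0703099.

\bibitem{SENS}
E. Altman and A. Shwartz, ``Sensitivity of constrained Markov decision
processes'', \emph{Annals of Operations Research} {\bf 32}, pp.~1--22, 1991.

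\bibitem{AS00}
E. Altman and A. Shwartz, ``Constrained Markov games: Nash equilibria'',
\emph{Annals of the International Society of Dynamic Games} {\bf 5},
Birkh\"auser, 2000.

\bibitem{AD}
K. J. Arrow and G. Debreu, ``Existence of an equilibrium for a competitive
economy'', \emph{Econometrica} {\bf 22}, pp.~265--290, 1954.

\bibitem{BP}
Q. Ba and J.-S. Pang, ``Exact penalization of generalized Nash equilibrium
problems'', arXiv:1811.10674, 2018.

\bibitem{BPV}
A. Barakat, I. Panageas and A. Varvitsiotis, ``Convex Markov games and beyond:
new proof of existence, characterization and learning algorithms for Nash
equilibria'', arXiv:2602.12181, 2026.

\bibitem{CJS}
A. Cotter, H. Jiang and K. Sridharan, ``Two-player games for efficient
non-convex constrained optimization'', arXiv:1804.06500, 2018.

\bibitem{DFS}
G. B. Dantzig, J. Folkman and N. Shapiro, ``On the continuity of the minimum
set of a continuous function'', \emph{J. Math. Anal. Appl.} {\bf 17},
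pp.~519--548, 1967.

\bibitem{Debreu}
G. Debreu, ``A social equilibrium existence theorem'', \emph{Proc. Nat. Acad.
Sci. USA} {\bf 38}, pp.~886--893, 1952.

\bibitem{Derman}
C. Derman, \emph{Finite State Markovian Decision Processes}, Academic Press,
1970.

\bibitem{Etesami}
S. R. Etesami, ``Learning stationary Nash equilibrium policies in $n$-player
stochastic games with independent chains'', arXiv:2201.12224, 2022.

\bibitem{John}
F. John, ``Extremum problems with inequalities as subsidiary conditions'', in
\emph{Studies and Essays Presented to R. Courant on his 60th Birthday},
Interscience, pp.~187--204, 1948.

\bibitem{Nash}
J. Nash, ``Non-cooperative games'', \emph{Annals of Mathematics} {\bf 54},
pp.~286--295, 1951.

\bibitem{SH}
V. V. Singh and N. Hemachandra, ``A mathematical programming based
characterization of Nash equilibria of some constrained stochastic games'',
arXiv:1206.1672, 2012.

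\bibitem{Zhang}
W. Zhang, ``Discrete-time constrained average stochastic games with independent
state processes'', \emph{Mathematics} {\bf 7}, article 1089, 2019.

\end{thebibliography}
\end{document}
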